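# The Bandwidth Cost of Cooperative Diversity in Federated Learning with Collaborative Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a parameter server (PS) can aggregate updates over the air when clients relay for their neighbors and uplinks are blocked at random. Relaying with fixed weights gives an error inversely proportional to the number of relays, whereas a PS that hears the relays separately obtains an exponentially small error. We prove that coding cannot close this gap within the bandwidth that makes over-the-air aggregation attractive. For independent Gaussian updates at $n$ clients, fixed weights are asymptotically optimal, including the constant, among all nonlinear encoders and decoders. This holds on every network of degree $n^{o(1)}$ and in every model dimension, even if the PS knows which links are blocked and the bandwidth grows as a small power of $n$. For bounded degree and dimension $O(\log n)$ we find the threshold: $o(n)$ received bits bring no gain, and $\omega(n)$ bits bring full cooperative diversity.

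## I. Introduction

Federated learning (FL) over wireless links loses updates whenever an uplink is blocked. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1], [2] address this with collaborative relaying (ColRel). Each client transmits a weighted sum of the updates in its neighborhood, and the PS receives the superposition of the transmissions that get through. No client needs to know which links are blocked, and the uplink bandwidth does not grow with the number of clients.

Relaying creates a new source of error, because an update now arrives a random number of times. Suppose each update has $\Delta$ relays, each blocked with probability $1/2$. The update is lost with probability only $2^{-\Delta}$, which is the usual gain of cooperative diversity [3]. Yet the best fixed weights leave a mean squared error of $1/(\Delta+1)$ per update. The weights are optimized in [1], [2], which leaves open whether a different kind of code could remove the duplicates. Lattice codes, hashing, coding across model coordinates, and decoders that use the blockage pattern are all candidates.

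We show that, in large networks, none of these helps until the bandwidth grows polynomially in $n$. Let $\gamma_j$ be the odds that uplink $j$ is available, and let $N_i$ be the set of relays of client $i$. The optimal errors with small and with unlimited bandwidth are, respectively,

$$
D_{\rm lin}=\sum_{i=1}^n\frac1{1+\sum_{j\in N_i}\gamma_j},
\qquad
D_{\rm out}=\sum_{i=1}^n\frac1{\prod_{j\in N_i}(1+\gamma_j)}. \tag{1}
$$

Our main result is the converse that establishes the first expression. It also determines the asymptotic convergence constant of FL with stateless clients on a quadratic problem.

*Related Works:* The analyses of collaborative relaying in [1], [2], [4] concern linear schemes. Cooperative gradient coding [5] obtains diversity by letting the PS combine separately received messages.

The closest bounds come from approximate gradient coding [6], [7]. Glasgow and Wootters [7] prove an error bound of order $1/\Delta$ for linear codes with fixed decoding coefficients. Their bound for general codes is the outage bound, which is exponentially small. We show that superposition forces the former order on all codes and all decoders.

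Uncoded transmission is known to be optimal or near-optimal in certain estimation problems over multiple-access channels with known gains [8], [9], while structured codes help in other computation problems [10]. The converses in [8], [9] limit the information that crosses the channel. That does not suffice here, since $O(\log n)$ bits per coordinate describe the sum accurately.

Our proofs adapt four known ideas:

- the submodularity of the entropy of sums [11];
- the passage from small entropy increments to approximate shift invariance [12];
- the row-and-column counting used for simultaneous-message protocols [13];
- the I-MMSE identity [14].

*Paper Organization:* Sec. II defines the model. Sec. III gives the converse and its consequences for Gaussian channels and for learning. Sec. IV studies the bandwidth at which diversity becomes available, and Sec. V concludes.

*Remark.* The longer proofs are in the appendices. Logarithms are natural, and $c,C$ denote positive absolute constants. We write $\|Z\|^2=\mathbb E|Z|^2$ and $\operatorname{mmse}(Z\mid V)=\|Z-\mathbb E[Z\mid V]\|^2$.

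## II. System Model for Coded Collaborative Relaying

### A. Local Updates

There are $n\ge2$ clients. Client $i$ holds an update $x_i\sim\mathcal N(0,I_d)$, independently of the others, and the PS wants $S=\sum_i x_i$. The $x_i$ model the part of the updates that differs between clients. Adding an independent common component preserves our lower bounds, since it can be revealed to the PS.

### B. Communication Model

We use the model of [1]. Clients communicate reliably along the edges of an undirected graph. Let $N_i$ consist of $i$ and its neighbors, and let $\Delta=\max_i|N_i|$.

Uplink $j$ is available when $\tau_j=1$. The variables $\tau_j\sim\mathrm{Bern}(p_j)$ are independent of each other and of the updates, and are unknown to the clients. We assume $p_j<1$ and define

$$
\gamma_j=\frac{p_j}{1-p_j},\qquad q=\min_j(1-p_j),\qquad \pi=\min_i\prod_{j\in N_i}(1-p_j).
$$

### C. Coded Relaying and PS Aggregation

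A *code* consists of an abelian group $\Gamma$ and arbitrary measurable encoders $\phi_j=\phi_j((x_i)_{i\in N_j})\in\Gamma$. The PS observes

$$
Y=\sum_j\tau_j\phi_j\quad\text{and}\quad \tau=(\tau_1,\dots,\tau_n).
$$

The code has *rate* $B\ge1$ if, for every $J\subseteq[n]$, the sum $\sum_{j\in J}\phi_j$ takes at most $e^{Bd}$ values. Thus $B$ is the total bandwidth in nats per model coordinate. Modular sums, lattice signaling and orthogonal slots are all special cases.

The *distortion* of a code is $\operatorname{mmse}(S\mid Y,\tau)/d$, and $D^*(B,d)$ is its infimum over codes of rate $B$. Shared randomness does not change $D^*$, since its best realization can be fixed. An update whose relays are all blocked is independent of $Y$, so $D^*\ge D_{\rm out}$ at every rate.

## III. Distortion and Convergence Analysis

### A. Relaying with Fixed Weights

ColRel transmits $\sum_{i\in N_j}\alpha_{ji}x_i$ from client $j$. Its error is $S-Y=\sum_i r_ix_i$, where $r_i=1-\sum_{j\in N_i}\alpha_{ji}\tau_j$.

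**Lemma 1.** *Let $\delta_i=(1+\sum_{j\in N_i}\gamma_j)^{-1}$ and $\alpha_{ji}=\delta_i/(1-p_j)$. Then*

$$
\mathbb E[r_i\tau_j]=0\ \ (j\in N_i),\qquad \mathbb Er_i=\mathbb Er_i^2=\delta_i,\qquad |r_i|\le\Delta .
$$

*In particular, $\|S-Y\|^2=dD_{\rm lin}$.*

*Proof.* We have $\mathbb Er_i=1-\delta_i\sum_{j\in N_i}\gamma_j=\delta_i$ and $\mathbb E[r_i\tau_j]=p_j\delta_i-\alpha_{ji}p_j(1-p_j)=0$. Hence $\mathbb Er_i^2=\mathbb Er_i$. The last bound follows from $0\le\alpha_{ji}\le1$. ∎

Clipping and rounding at scales polynomial in $n$ turn this scheme into a code of rate $C\log n$ and distortion at most $D_{\rm lin}+1$. When $\delta_i<1$, dividing $\alpha_{ji}$ by $1-\delta_i$ gives weights that satisfy the unbiasedness condition of [1].

### B. A Converse for All Codes

Define

$$
\mathcal E(n)=\min\left\{\frac1\pi\Big(\frac{Bd}{n}\Big)^{1/8},\ \ \frac1\pi\Big(\frac{B^2}{n}\Big)^{1/4},\ \ \Big(\frac{B^6}{q^4n}\Big)^{1/28}\right\}. \tag{2}
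$$

**Theorem 1.** *For every graph, all connection probabilities, every dimension $d$ and every rate $B\ge1$,*

$$
D^*(B,d)\ \ge\ D_{\rm lin}-C\Delta^4\,n\,\mathcal E(n).
$$

Note that $D_{\rm lin}\ge qn/\Delta$. For $B\ge C\log n$, we therefore have $D^*=(1+o(1))D_{\rm lin}$ in both of the following regimes:

1. $\Delta$ and $1/q$ are bounded, and $B=o(\max\{\sqrt n,\,n/d\})$.
2. $\Delta$ and $1/q$ are $n^{o(1)}$, $B\le n^{1/6-\epsilon}$ for a fixed $\epsilon>0$, and $d$ is arbitrary.

For example, take $p_j=1/2$ and neighborhoods of size $\lceil 2\log_2n\rceil$. With probability at least $1-1/n$, every update reaches the PS through some relay. Nevertheless, every code in regime 2 has distortion at least $(1-o(1))\,n/(2\log_2n)$.

The proof studies the correlation of the decoder's output with $x_i$, as a function of which relays of $i$ are available. We show that this function is nearly additive on average over $i$, whatever the code. Counting an update exactly once would require it to be a logical OR.

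The theorem extends to the analog channel.

**Corollary 1.** *Suppose that client $j$ transmits an arbitrary function $s_j\in\mathbb R^{kd}$ of $(x_i)_{i\in N_j}$, with $k\ge1$ and $|s_j|^2\le kdP$. Suppose that the PS observes $\tau$ and $\sum_j\tau_js_j+Z$, where $Z$ is independent standard Gaussian noise. Then the distortion is at least $D^*(B,d)-2$, with $B=Ck\log(nk(1+P))$.*

Thus, when $\Delta$ and $1/q$ are bounded and the signal-to-noise ratio is polynomial in $n$, a bandwidth expansion of $k=o(\sqrt n/\log n)$ cannot reduce the distortion below $(1-o(1))D_{\rm lin}$.

### C. Convergence Rate

Consider the loss $\frac12|x-\zeta|^2$. In each of $R$ rounds, each client draws a fresh sample $\zeta_i\sim\mathcal N(\theta,I_d)$. Clients are stateless: an encoder sees only the current samples in its neighborhood. The PS may choose each round's code as any function of everything it has observed.

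**Corollary 2.** *If every round has rate $B$, then every output $\hat\theta$ satisfies*

$$
\sup_\theta\mathbb E|\hat\theta-\theta|^2\ge\frac{d}{R\,(n-D^*(B,d))}.
$$

*Unquantized ColRel with the weights of Lemma 1 attains $R\,\mathbb E|\hat\theta-\theta|^2\to d/(n-D_{\rm lin})$ for every $\theta$.*

If the $p_j$ are bounded away from zero, the two constants agree asymptotically in regimes 1 and 2.

## IV. Attaining Cooperative Diversity

Giving every update its own slot attains distortion $D_{\rm out}+1$ at rate $O(n\log n)$. A histogram code, in the spirit of type-based multiple access [15], approaches $D_{\rm out}$ at a smaller rate.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that $D^*(B,d)\le D_{\rm out}+\epsilon n$ whenever*

$$
B\ge C_\epsilon\,\Delta n/\min\{d,\log n\}.
$$

Theorems 1 and 2 give the following threshold.

**Corollary 3.** *Let $\Delta$ and $1/q$ be bounded, $d=O(\log n)$, and $B\ge C\log n$. Then*

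$$
D^*(B,d)=\begin{cases}D_{\rm lin}+o(n)&\text{if }Bd/n\to0,\\ D_{\rm out}+o(n)&\text{if }Bd/n\to\infty.\end{cases}
$$

Theorem 2 also shows that, for large $d$, fixed weights do not remain optimal for all $B=o(n)$. Accurate aggregation nevertheless needs nearly linear rate in every dimension.

**Theorem 3.** *For all $B\ge1$ and all $d$,*

$$
D^*(B,d)+1\ \ge\ \frac{c\,q\,n}{\Delta^4(B+\log n)}.
$$

In the example after Theorem 1, the least rate that gives bounded distortion is therefore $n$, up to polylogarithmic factors, uniformly in $d$.

## V. Conclusions

In large networks, fixed-weight relaying extracts all the benefit that cooperation can offer at over-the-air bandwidths. The odds of the relays add, and the product in (1) becomes available only at a bandwidth polynomial in $n$.

These results concern independent Gaussian updates and blockages that the clients do not learn within a round. They are asymptotic, and the error terms are too large to be informative for small networks. For bounded degree and large $d$, we locate the onset of diversity only between rates of order $\sqrt n$ and $n/\log n$. Closing this gap remains open.

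## Appendix A: Reduction to Disjoint Relay Sets

A *separated system* has $m$ updates with pairwise disjoint relay sets $N_i$, and each $\phi_j$ with $j\in N_i$ depends on $x_i$ alone. The parameters $\Delta,q,\pi,B$ bound the same quantities as before.

Write $\tau^i=(\tau_j)_{j\in N_i}$, and let $P_i$ be its law. A *pattern* is a vector $z\in\mathbb Z_{\ge0}^{N_i}$, and $e_j$ denotes a unit pattern. For a family of patterns $t=(t_i)$, put

$$
\phi_z(x_i)=\sum_{j\in N_i}z_j\phi_j(x_i),\qquad Y(t)=\sum_i\phi_{t_i}(x_i).
$$

If all entries of $t$ are at most $K$, then $Y(t)$ is a sum of $K$ subset sums. It therefore takes at most $e^{KBd}$ values.

**Proposition 1.** *In a separated system, let $r_i=r_i(\tau^i)$ satisfy $|r_i|\le1$ and $\mathbb E[r_i\tau_j]=0$ for $j\in N_i$. Let $T=\sum_ir_ix_i$. Then*

$$
F:=\|\mathbb E[T\mid Y,\tau]\|^2/d\ \le\ C\Delta^2m\,\mathcal E(m)^2 .
$$

Appendices B, C and D prove this for the three terms of (2), in order.

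*Proof of Theorem 1.* Take $r_i$ from Lemma 1, and let $T=\sum_ir_ix_i$ and $\hat S=\mathbb E[S\mid Y,\tau]$. Then $\mathbb E\langle T,S\rangle=\|T\|^2=dD_{\rm lin}$ and $\|\hat S\|^2\le nd$. Hence

$$
\|S-\hat S\|^2\ge2\mathbb E\langle T,S-\hat S\rangle-\|T\|^2\ge dD_{\rm lin}-2\sqrt{nd}\,\|\mathbb E[T\mid Y,\tau]\|. \tag{3}
$$

Each $N_i$ meets at most $\Delta(\Delta-1)$ other neighborhoods. We can therefore color the clients with $\Delta^2$ colors so that clients of the same color have disjoint neighborhoods.

Fix a color and condition on all updates of other colors. Relays that see no update of this color now send known signals, which can be subtracted. The remaining relays form a separated system of rate $B$.

Apply Proposition 1 to $r_i/\Delta$, noting that $m\,\mathcal E(m)^2$ increases with $m$. By Jensen's inequality, this color contributes at most $C\Delta^2\sqrt{nd}\,\mathcal E(n)$ to the last norm in (3). The triangle inequality over the colors completes the proof. ∎

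## Appendix B: Short Blocks

Let $Y_i$ and $T_i$ be the partial sums of $Y$ and $T$ over the first $i$ updates. Let $g_i=\mathbb E[T_i\mid Y_i,\tau]$ and $G_i=g_i-g_{i-1}$. Since $\mathbb E[T_i\mid Y_{i-1},x_i,\tau]=g_{i-1}+r_ix_i$, orthogonality gives

$$
\|T_i-g_i\|^2=\|T_{i-1}-g_{i-1}\|^2+\|r_ix_i-G_i\|^2 .
$$

Summing over $i$ and subtracting from $\|T\|^2$ yields

$$
dF=\sum_i\big(2\mathbb E\langle r_ix_i,G_i\rangle-\|G_i\|^2\big). \tag{4}
$$

Fix $i$ and condition on the patterns of the earlier updates. Abbreviate $W=Y_{i-1}$, $x=x_i$, $r=r_i$ and $\tau=\tau^i$, and number the relays of $i$ as $1,\dots,s$. Write $g_{i-1}=f(W)$ and $g_i=f_\tau(Y_i)$, extending these functions by zero outside their supports. Define

$$
G_z(y,x)=f_z(y+\phi_z(x))-f(y),\qquad I(z)=H(W+\phi_z(x))-H(W).
$$

Then $G_i=G_\tau(W,x)$ and $I(z)=I(x;W+\phi_z(x))$. Let $\bar I_i=\mathbb EI(\tau)$.

**An exact identity.** Let $x'$ be an independent copy of $x$. If $y'=y+\phi_z(x)-\phi_z(x')$, then

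$$
f(y')-f(y)=G_z(y,x)-G_z(y',x').
$$

Set $W_0=W$ and $W_j=W_{j-1}+\tau_j(\phi_j(x)-\phi_j(x'))$. Computing $f(W_s)-f(W_0)$ in one step and in $s$ steps gives

$$
G_\tau(W_0,x)-G_\tau(W_s,x')-\sum_j\tau_j\big[G_{e_j}(W_{j-1},x)-G_{e_j}(W_j,x')\big]=0. \tag{5}
$$

**Decoupling.** By Pinsker's inequality and the triangle inequality, shifting $W$ by $\phi_j(x)-\phi_j(x')$ changes its law by at most $\sqrt{2I(e_j)}$ in total variation, on average over $x,x'$. These distances are subadditive under composition of shifts. Moreover, $p_j\le P_i(e_j)/\pi$.

Using maximal couplings given $(x,x',\tau)$, we obtain variables $\tilde W_j$, with $\tilde W_0=W$, each distributed as $W$ and independent of $(x,x',\tau)$. The event $\mathcal B$ that some $\tilde W_j\ne W_j$ satisfies

$$
\Pr(\mathcal B)\le\Delta\sum_jp_j\sqrt{2I(e_j)}\le\frac\Delta\pi\sqrt{2\bar I_i}.
$$

Let $Z$ be the left side of (5) with each $W_j$ replaced by $\tilde W_j$. It has three properties.

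- $Z=0$ outside $\mathcal B$.
- $\|Z\|\le4\sqrt{\Delta/\pi}\,\|G_i\|$, because $\sum_jp_j\|G_{e_j}(W,x)\|^2\le\|G_i\|^2/\pi$.
- $\mathbb E\langle rx,Z\rangle=\mathbb E\langle rx,G_i\rangle$. The terms containing $x'$ vanish because $x$ is centered, and the other terms of the sum vanish because $\mathbb E[r\tau_j]=0$.

By Cauchy–Schwarz and $2ab-b^2\le a^2$, the $i$th term of (4) is at most

$$
\frac{16\Delta}{\pi}\,\mathbb E\big[|x|^2\mathbf 1_{\mathcal B}\big]\le Cd\,(\Delta/\pi)^{3/2}\,\bar I_i^{1/4},
$$

where we used $\mathbb E|x|^4\le3d^2$.

Now remove the conditioning. The entropy increments telescope, so $\sum_i\mathbb E\bar I_i\le Bd$. Jensen's inequality gives $F\le C(\Delta/\pi)^{3/2}m(Bd/m)^{1/4}$, which proves the first bound. ∎

## Appendix C: Arbitrary Dimension

For large $d$, the shifted laws in Appendix B can be nearly singular. We replace the coupling by a counting argument.

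We use the following standard fact. If a function $V$ of the updates takes at most $e^H$ values, then

$$
\sum_i\|\mathbb E[x_i\mid V]\|^2\le2H. \tag{6}
$$

Indeed, let $x$ be the vector of all updates and $A$ an event. Jensen's inequality gives $\exp\langle a,\mathbb E[x\mid A]\rangle\le e^{|a|^2/2}/\Pr(A)$. Taking $a=\mathbb E[x\mid A]$ and averaging over the level sets of $V$ proves (6).

Let the patterns $t_i$ be random, independent of each other and of the updates. For a function $g=g(Y(t),t)$ with $\|g\|^2\le d$, define

$$
w_i(z)=\tfrac1d\,\mathbb E[\langle x_i,g\rangle\mid t_i=z].
$$

Note that $w_i(0)=0$, since $g$ does not then depend on $x_i$.

**Lemma 2 (additivity).** *Suppose that $t_i=o_i+s_iu_i+s_i'v_i$, where the triples of patterns $(o_i,u_i,v_i)$ and the fair bits $s_i,s_i'$ are all independent. Suppose that the entries of $o_i+u_i+v_i$ are at most $K$. Put*

$$
\partial_i=w_i(o_i+u_i+v_i)-w_i(o_i+u_i)-w_i(o_i+v_i)+w_i(o_i).
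$$

*Then $\sum_i\mathbb E|\partial_i|\le17\sqrt{KB}\,m^{1/4}$.*

*Proof.* Place the updates in distinct cells of an $\ell\times\ell$ grid, where $\ell=\lceil\sqrt m\rceil$. Generate the bits as

$$
s_i=\beta_i\oplus\rho_{{\rm row}(i)},\qquad s_i'=\beta_i'\oplus\kappa_{{\rm col}(i)},
$$

where all of $\beta,\beta',\rho,\kappa$ are independent fair bits. Let $\omega=(o,u,v,\beta,\beta')$. Let $V$ consist of the following $4\ell+1$ sums:

- $Y(o)$;
- for each row and each $b\in\{0,1\}$, the sum of $(\beta_i\oplus b)\,\phi_{u_i}(x_i)$ over that row;
- for each column and each $b\in\{0,1\}$, the sum of $(\beta_i'\oplus b)\,\phi_{v_i}(x_i)$ over that column.

The variable $V$ does not depend on $(\rho,\kappa)$, yet $g$ is a function of $(V,\omega,\rho,\kappa)$.

Let $\mu_i=\mathbb E[x_i\mid V,\omega]$ and $a_i=\operatorname{sgn}(\partial_i)(-1)^{s_i+s_i'}$. Conditioning on the variables of update $i$ gives $\mathbb E[a_i\langle x_i,g\rangle]=\frac d4\mathbb E|\partial_i|$. Hence

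$$
\frac d4\sum_i\mathbb E|\partial_i|=\mathbb E\Big\langle\sum_ia_i\mu_i,\,g\Big\rangle\le\sqrt d\,\Big\|\sum_ia_i\mu_i\Big\|.
$$

The characters $(-1)^{\rho_{{\rm row}(i)}+\kappa_{{\rm col}(i)}}$ are orthonormal and independent of $(V,\omega)$. By (6),

$$
\Big\|\sum_ia_i\mu_i\Big\|^2\le\sum_i\|\mu_i\|^2\le2(4\ell+1)KBd\le18\sqrt m\,KBd.
$$

This proves the lemma. ∎

*Proof of the second bound.* Independently for each $i$, with probability $\pi$, draw $\tau\sim P_i$ and a uniform $l\in[\Delta]$. Set

$$
o_i=0,\qquad u_i=\sum_{j<l}\tau_je_j,\qquad v_i=\tau_le_l,
$$

where coordinates beyond $|N_i|$ are zero.

For fixed $l,s_i,s_i'$, the pattern $t_i$ is $\tau$ with a fixed set of coordinates set to zero. Its law is therefore at most $P_i/\pi$. With the remaining probability we can thus set $u_i=v_i=0$ and choose $o_i$ so that $t_i\sim P_i$ overall.

Using $\mathbb E[r_i\tau_j]=0$ and telescoping over $l$,

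$$
\mathbb E[r_iw_i(\tau^i)]\le\mathbb E\Big|w_i(\tau^i)-\sum_{j\in N_i}\tau_jw_i(e_j)\Big|\le\frac\Delta\pi\,\mathbb E|\partial_i|.
$$

By duality, $\sqrt F=\sup_g\sum_i\mathbb E[r_iw_i(\tau^i)]$. Lemma 2 with $K=1$ gives $\sqrt F\le17(\Delta/\pi)\sqrt B\,m^{1/4}$. ∎

## Appendix D: Large Neighborhoods

The factor $1/\pi$ can be exponential in $\Delta$, because the patterns used above are rare. To remove it, we plant artificial patterns at a few updates and show that doing so barely harms the decoder. Throughout, $K=\Delta+1$.

### A. Two Lists with the Same Sum

A *list* for update $i$ has $K$ entries, each a binary pattern or a blank. Blanks contribute nothing to any sum. A random list is *admissible* if each entry equals each pattern $z$ with probability at most $P_i(z)/q$.

Draw $\tau,\sigma\sim P_i$ independently, and let $\sigma^{j\to b}$ be $\sigma$ with coordinate $j$ set to $b$. Define two lists:

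- $L^+$ has $j$th entry $\sigma^{j\to1}$ whenever $\tau_j=1$.
- $L^-$ has $j$th entry $\sigma^{j\to0}$ whenever $\tau_j=1$, and has $K$th entry $\tau$.

All other entries are blank. The $j$th entries equal $z$ with probability at most $P_i(z)$ and $\gamma_jP_i(z)$, respectively, so both lists are admissible. They have the same sum, because $\sigma^{j\to1}-\sigma^{j\to0}=e_j$. The list $L^-$ has exactly one more nonblank entry than $L^+$.

### B. Two Information Inequalities

**Lemma 3 (masking).** *Let $\psi_z(x_i)$ be group-valued functions indexed by updates and binary patterns. Let $Z$ be independent noise, possibly zero. Suppose that, for all sets $U$ and binary patterns $z_i$,*

$$
f(U,z):=I\Big(x;\ Z+\sum_{i\in U}\psi_{z_i}(x_i)\Big)\le H.
$$

*Let $K\lambda\le\frac12$ and $\varepsilon\le q/2$. Independently, make each update a "mask" with probability $K\lambda$, "special" with probability $\varepsilon$, and "ordinary" otherwise. Give each mask a pattern $\tau^i\sim P_i$ and each special update an admissible list. Let $\omega$ record these choices.*

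*Let $W$ be the sum of $\psi_{\tau^i}(x_i)$ over the masks, plus $K$ independent copies of $Z$. Let $A$ be the sum of $\psi_z(x_i)$ over all special $i$ and all entries $z$ of their lists. Then the special updates $x_{\rm sp}$ satisfy*

$$
I(x_{\rm sp};W+A\mid\omega)\le\frac{K\varepsilon H}{q\lambda}.
$$

*Proof.* For $i\notin U$, the increment $f(U\cup\{i\},z)-f(U,z)$ is the information about $x_i$ in the enlarged sum. It is nonnegative, and by data processing it decreases as $U$ grows. So $f$ is monotone and submodular in $U$.

Let $\bar f(a)$ be its mean when $z_i\sim P_i$ and $U$ contains each update independently with probability $a$. The mean is multilinear in the individual inclusion probabilities, with nonpositive mixed second derivatives. Hence $\bar f$ is concave. Also $\bar f(0)=0$ and $\bar f\le H$.

Assign the masks uniformly at random to $K$ groups, with one copy of $Z$ per group. This writes $W=\sum_lW_l$. Write $A=\sum_lA_l$ according to position in the lists.

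In $W_l+A_l$, update $i$ appears with pattern $z$ with probability at most $(\lambda+\varepsilon/q)P_i(z)$, independently over $i$. By monotonicity and concavity, the mean of $I(x_{\rm sp};W_l+A_l)$ over all the choices is at most

$$
\bar f(\lambda+\varepsilon/q)-\bar f(\lambda)\le\frac{\varepsilon H}{q\lambda}.
$$

Given the choices and $x_{\rm sp}$, the $K$ variables $W_l+A_l$ are independent. Their joint information about $x_{\rm sp}$ is therefore at most the sum of their individual informations. Data processing completes the proof. ∎

**Lemma 4.** *Let $T=\sum_ib_ix_i$ with fixed coefficients satisfying $\sum_ib_i^2\le m$. Let $U$ be any observation and $V$ a function of $U$. Let $\tilde x=\sqrt\eta\,x+Z$, with $Z$ standard Gaussian and independent of $(x,U)$. Then*

$$
\operatorname{mmse}(T\mid V,\tilde x)\le\operatorname{mmse}(T\mid U)+\frac{2m}\eta\,I(T;U\mid V).
$$

*Proof.* Assume $v=\sum_ib_i^2>0$. The variable $\tilde T=v^{-1/2}\sum_ib_i\tilde x_i$ equals $\sqrt{\eta/v}\,T$ plus standard Gaussian noise $Z'$. The I-MMSE identity [14] states that

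$$
I(T;\tilde T\mid V)=\tfrac12\int_0^{\eta/v}\operatorname{mmse}(T\mid V,\sqrt s\,T+Z')\,ds,
$$

and likewise with $U$ in place of $V$. The integrand is nonincreasing in $s$. Therefore

$$
\begin{aligned}
\frac\eta{2v}\operatorname{mmse}(T\mid V,\tilde T)&\le I(T;\tilde T\mid V)=I(T;\tilde T\mid U)+I(\tilde T;U\mid V)\\
&\le\frac\eta{2v}\operatorname{mmse}(T\mid U)+I(T;U\mid V).
\end{aligned}
$$

Since $\tilde T$ is a function of $\tilde x$, the claim follows. ∎

### C. Proof of the Third Bound

Set

$$
\eta=K\Big(\frac{B^6}{q^4m}\Big)^{1/14},\qquad \lambda=\frac\eta K,\qquad \varepsilon=\frac{q\eta^3}{K^2B}.
$$

It suffices to show $F\le C\eta m$. Since $F\le m$, we may assume $\eta\le\frac12$.

Label the updates as in Lemma 3. Ordinary updates and masks keep their true patterns: $t_i=o_i=\tau^i$ and $u_i=v_i=0$.

For a special update, draw $L^\pm$ and choose one of the two lists and a position $l\in[K]$ uniformly. Let $o_i=0$, let $u_i$ be the sum of the first $l-1$ entries, and let $v_i$ be the $l$th entry. With fair bits $s_i,s_i'$, set $t_i=s_iu_i+s_i'v_i$. This is the sum of an admissible list, since blanking entries preserves admissibility.

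Let $\omega$ record all labels, patterns and choices. Put $b_i=r_i$ for ordinary updates and $b_i=0$ otherwise, and let $T_0=\sum_ib_ix_i$.

**Step 1: the planted observation $Y(t)$ cannot estimate $T_0$.** Fix $g$, with $w_i$ as in Appendix C. Telescope $w_i$ along both lists. Because their sums agree,

$$
\mathbb E\Big|w_i(\tau)-\sum_j\tau_j\big(w_i(\sigma^{j\to1})-w_i(\sigma^{j\to0})\big)\Big|\le\frac{2K}\varepsilon\,\mathbb E|\partial_i|.
$$

The subtracted sum is orthogonal to $r_i(\tau)$, since $\sigma$ is independent of $\tau$. Lemma 2 therefore gives

$$
\sum_i\mathbb E[b_iw_i(t_i)]=(1-\eta-\varepsilon)\sum_i\mathbb E[r_iw_i(\tau^i)]\le\frac{34K}\varepsilon\sqrt{KB}\,m^{1/4}.
$$

Let $\mu_i=\mathbb E[x_i\mid Y(t),t]$ and $\bar b_i=\mathbb E[b_i\mid t_i]$. The supremum of the left side over $g$ equals $\|\sum_i\bar b_i\mu_i\|/\sqrt d$.

Given $(t,x)$, the variables $b_i-\bar b_i$ are independent and centered, with variance at most one. Hence

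$$
\|\mathbb E[T_0\mid Y(t),\omega]\|^2=\Big\|\sum_ib_i\mu_i\Big\|^2\le\Big\|\sum_i\bar b_i\mu_i\Big\|^2+\sum_i\|\mu_i\|^2.
$$

The last sum is at most $2KBd$ by (6). By the choice of $\varepsilon$ and $\eta$,

$$
\|\mathbb E[T_0\mid Y(t),\omega]\|^2\le\frac{CK^3B\sqrt m\,d}{\varepsilon^2}=C\eta md. \tag{7}
$$

Bound (7) holds for every code of rate $B$. Given $\tilde x$ from Lemma 4, the updates are independent Gaussians with covariance $I_d/(1+\eta)$. Shifting and rescaling the arguments of the encoders preserves the rate, so (7) applies conditionally on $\tilde x$. Using $\|T_0\|^2\le md$, we obtain

$$
\operatorname{mmse}(T_0\mid Y(t),\tilde x,\omega)\ge\frac{\|T_0\|^2-C\eta md}{1+\eta}\ge\|T_0\|^2-(C+1)\eta md. \tag{8}
$$

**Step 2: planting loses little information.** Write $Y(t)=W_0+W+A$, separating the contributions of ordinary updates, masks and special updates. Let $U=(W_0+W,A)$. Apply Lemma 3 with $\psi=\phi$, no noise and $H=Bd$:

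$$
\begin{aligned}
I(T_0;U\mid Y(t),\omega)&=I(T_0;A\mid Y(t),\omega)\le I(A;Y(t),x_{\rm ord}\mid\omega)\\
&=I(A;W+A\mid\omega)\le\frac{K\varepsilon Bd}{q\lambda}=\eta^2d.
\end{aligned}
$$

Given $\omega$, the true observation $Y$ equals $W_0+W$ plus a term independent of the nonspecial updates. So $\operatorname{mmse}(T_0\mid Y,\omega)\ge\operatorname{mmse}(T_0\mid U,\omega)$.

Apply Lemma 4 for each $\omega$, with $V=Y(t)$, and then use (8). This gives

$$
\|\mathbb E[T_0\mid Y,\omega]\|^2\le C\eta md.
$$

Finally, $\|T-T_0\|^2\le(\eta+\varepsilon)md$ and $\mathbb E[T\mid Y,\tau]=\mathbb E[T\mid Y,\omega]$. Thus $F\le C\eta m$, which completes the proof of Proposition 1. ∎

## Appendix E: Remaining Proofs

*Proof of Corollary 1.* Let $Y$ be the analog output. Round each coordinate of each $s_j$ toward zero to a multiple of $a=1/(n^2\sqrt k)$, and let $Q$ be the noiseless superposition of the rounded signals.

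Every subset sum of rounded signals is a lattice point in a ball of radius $n\sqrt{kdP}$. A volume bound shows that there are at most $(C(1+n\sqrt P/a))^{kd}$ such points. So the rounded code has the stated rate.

Since $|Y-Z-Q|^2\le d/n^2$, we have $I(S;Y\mid Q,\tau)\le d/(2n^2)$. Lemma 4 with $U=(Y,Q)$, $V=Q$ and $\eta=1/n$ gives

$$
\operatorname{mmse}(S\mid Y,\tau)\ge\operatorname{mmse}(S\mid Q,\tilde x,\tau)-d\ge\frac{dD^*}{1+1/n}-d\ge d(D^*-2).
$$

The middle step rescales the updates as in (8), and the last uses $D^*\le n$. ∎

*Proof of Corollary 2.* Given the past and $\tau$, the score of one round's observation is $\mathbb E[\sum_i(\zeta_i-\theta)\mid Y,\tau]$. Its mean square is at most $d(n-D^*)$. Fisher information adds over rounds. The van Trees inequality [16] with prior $\mathcal N(0,\rho^2I_d)$ therefore bounds the Bayes risk below by

$$
\frac{d^2}{Rd(n-D^*)+d/\rho^2}.
$$

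Letting $\rho\to\infty$ gives the lower bound.

For the upper bound, put $\nu=n-D_{\rm lin}$. In round $k$, relay the updates $\zeta_i-\hat\theta_{k-1}$ and set $\hat\theta_k=\hat\theta_{k-1}+Y/(k\nu)$. By Lemma 1, $\sum_i\mathbb E(1-r_i)=\sum_i\mathbb E(1-r_i)^2=\nu$. Hence $a_k=\mathbb E|\hat\theta_k-\theta|^2$ obeys

$$
k^2a_k=\big((k-1)^2+v\big)a_{k-1}+d/\nu,\qquad v=\operatorname{Var}\Big(\sum_ir_i\Big)\Big/\nu^2.
$$

Since $\prod_k(1+v/k^2)$ converges, $a_k=O(1/k)$. Summing the recursion then gives $ka_k\to d/\nu$. ∎

*Proof of Theorem 2.* Choose a scalar quantizer with $M=M(\epsilon)\ge2$ equiprobable cells, centroid reconstruction, and mean squared error at most $\epsilon$. Split the coordinates into $\lceil d/b\rceil$ blocks of length at most $b=\max\{1,\lfloor\log n/\log M\rfloor\}$.

For a block of length $b'$, the *word* of client $i$ consists of its quantization cell and an independent shared random tag, uniform over $\lceil n/(\epsilon M^{b'})\rceil$ values. The words are independent and uniform on a set of size $L$, where $n/\epsilon\le L\le n/\epsilon+\max\{n,M\}$.

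Each relay sends the histogram, in $\mathbb Z^L$, of the words in its neighborhood. A subset sum is a nonnegative integer vector of total at most $\Delta n$, so it takes at most $2^{L+\Delta n}$ values. This gives the stated rate.

The PS adds up the centroids $c_w$ of the distinct words that it receives. Lost updates contribute $D_{\rm out}$ to the distortion, orthogonally to all other errors. Quantization errors have total variance at most $\epsilon n$ per coordinate.

The remaining error is $\sum_w(k_w-1)^+c_w$, where $k_w$ counts the distinct received clients with word $w$. The $k_w$ are exchangeable, $\sum_wc_w=0$, and $\sum_w|c_w|^2\le Lb'$. The mean square of this error is therefore at most

$$
\mathbb E[k_w(k_w-1)]\,Lb'\le n^2b'/L\le\epsilon nb'.
$$

The total distortion is at most $D_{\rm out}+4\epsilon n$. Rescaling $\epsilon$ completes the proof. ∎

*Proof of Theorem 3.* Fix a code with distortion $D$. As in Appendix A, condition on the updates outside a color class of size $m\ge n/\Delta^2$. We use Lemma 3 in the group $\Gamma\times\mathbb R^d$, with

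$$
\psi_z(x_i)=(\phi_z(x_i),x_i),\qquad Z=(0,\mathcal N(0,I_d/K)).
$$

Its hypothesis holds with $H=d(B+2\log n)$, since the first component has entropy at most $Bd$ and the second carries information at most $\frac d2\log(1+Km)$. Take

$$
\lambda=\frac1{2K},\qquad \varepsilon=\frac{q}{2K^2(B+2\log n)}.
$$

Apply the lemma once with the lists $L^+$ and once with $L^-$, using the same masks and noise. Since the lists have equal sums and differ by one in their number of entries, the two observations are

$$
(V,Q)\quad\text{and}\quad(V,\,Q+S_{\rm sp}),
$$

where $S_{\rm sp}$ is the sum of the special updates. Let $J^+$ and $J^-$ be their informations about $x_{\rm sp}$ for fixed $\omega$. Each has mean at most $d$.

Write $W=(W_\Gamma,\,S_{\rm mask}+Z')$, where $Z'$ is standard Gaussian. If there are $m'\ge1$ special updates, differential entropy satisfies

$$
\begin{aligned}
h(S_{\rm mask}+Z'\mid W_\Gamma)&=h(Q+S_{\rm sp}\mid V,x_{\rm sp})\ge h(Q+S_{\rm sp}\mid V)-J^-\\
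&\ge h(S_{\rm sp}\mid V,Q)-J^-\ge h(S_{\rm sp})-J^+-J^-.
\end{aligned}
$$

The Gaussian maximum entropy bound now gives

$$
1+\operatorname{mmse}(S_{\rm mask}\mid W_\Gamma)/d\ \ge\ m'e^{-2(J^++J^-)/d}.
$$

The mean of the left side is at most $1+D$, since revealing every update other than the masks can only help the PS.

If $\varepsilon m\ge16$, the inequalities of Chebyshev and Markov show that $m'\ge\varepsilon m/2$ and $J^++J^-\le8d$ hold together with probability at least $\frac12$. Hence $1+D\ge c\,\varepsilon m$. If $\varepsilon m<16$, the same bound is trivial. Substituting $\varepsilon$ and $m$ proves the theorem. ∎
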